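\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ene}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\parag}[1]{\medskip\noindent{\bf #1}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the Stability of the Physarum Dynamics under Moving Food}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the directed Physarum (slime mold) dynamics reacts when its food is moved. In a maze of total length $N$, moving the food by one step can change all of the shortest path. We show that the network of a mold of age $t$ changes, in the worst case, by
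\[
\Theta\Big(\sqrt{Nte^{-t}}+t\sqrt{\ln N}+\ln^2N\Big)
\]
units of volume per unit of distance moved, for all $1\le t\le N^{0.9}$. Thus a young mold is polynomially unstable and an old one is brittle. In between there is a range of ages in which the mold has nearly solved the maze and its sensitivity is exactly $\Theta(\ln^2N)$. We prove a similar sharp bound for changes of the lengths. It yields $(1+\eps)$-approximate fractional shortest paths with Lipschitz constant $O(\eps^{-1}\ln^{3/2}(n/\eps)+\ln^2(n/\eps))$, where the best bound we know of was $O(\eps^{-1}\ln^3n)$. The upper bounds come from a weighted energy inequality for harmonic functions on the network of the mold, and the main lower bound from a biased martingale built into a maze.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The slime mold \emph{Physarum polycephalum} finds shortest paths between food sources in a maze \cite{NYT00}. A dynamical system modeled on it solves transshipment problems \cite{IJNT11} and linear programs with positive costs \cite{JZ12,SV16}. Straszak and Vishnoi \cite{SV16} point out that this dynamics converges even from an \emph{infeasible} starting point. They explain it as a sum of two forces, of which one lowers the cost and the other restores feasibility.

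For an organism, infeasibility has a plain meaning: it is the condition of a mold whose food has just been moved. The convergence theorem says that the mold recovers. It does not say what the recovery costs, and this suggests a question.

\begin{quote}
\emph{If the food is moved by a short distance, how much of its network does the mold rebuild?}
\end{quote}

There are reasons to expect a bad answer. Shortest paths are unstable: on a cycle, moving the target across the antipode of the source replaces the whole path. Electrical flows, which drive the dynamics, are not local either, since a current between two adjacent vertices can spread over the whole network. Nevertheless, we show that a mold of the right age rebuilds only a polylogarithmic multiple of the distance moved. We determine the worst case up to a constant factor as a function of the size of the maze and the age of the mold.

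\parag{The Physarum Dynamics in a Maze.}
For the program $\min\{c^\top x: Ax=b,\ x\ge0\}$ with $c>0$, the dynamics is
\begin{equation}\label{eq:dyn}
\dot x=WA^\top L^{-1}b-x,\qquad W=\mathrm{Diag}(x_i/c_i),\qquad L=AWA^\top .
\end{equation}
A \emph{maze} is a strongly connected directed multigraph without loops, with arcs $1,\dots,n$, lengths $c_i$ and a source vertex $r$. The matrix $A$ is its incidence matrix, and $x_i$ is the cross-section of the tube in arc $i$. The mold initially fills the maze uniformly, so $x(0)=\one$. At time $\tau$ the food is at a vertex $v(\tau)$, and $b=\one_r-\one_{v(\tau)}$. The \emph{schedule} $v(\cdot)$ is any piecewise constant function.

We measure networks by volume and moves by round-trip distance:
\[
\norm{x}_c=\sum_ic_i|x_i|,\qquad d(u,u')=\dist(u,u')+\dist(u',u).
\]
Consider two molds $x,x'$ in the same maze. Their food follows a common schedule until a time $t_0\in[0,t]$. From then on it rests at $u$ for the first mold and at $u'\ne u$ for the second. The \emph{sensitivity} is
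\[
K(N,t)=\sup\frac{\norm{x(t)-x'(t)}_c}{d(u,u')},
\]
where the supremum is over all such pairs of molds in all mazes with positive integer lengths and $\sum_ic_i\le N$.

\parag{Our Contributions.}
Our main result determines $K$.

\begin{theorem}[{\bf Sensitivity to Moving Food}]\label{thm:main}
For all sufficiently large $N$ and all $1\le t\le N^{0.9}$,
\[
K(N,t)=\Theta\Big(\sqrt{Nte^{-t}}+t\sqrt{\ln N}+\ln^2N\Big).
\]
The upper bound holds for all $t\ge1$. The lower bound holds even if every arc has a reverse arc of the same length.
\end{theorem}

\noindent Each term dominates in its own range:
\[
K(N,t)\asymp
\begin{cases}
\sqrt{Nte^{-t}} & \text{for } 1\le t\le\ln N-3\ln\ln N,\\
\ln^2N & \text{for } \ln N-3\ln\ln N\le t\le\ln^{3/2}N,\\
t\sqrt{\ln N} & \text{for } \ln^{3/2}N\le t\le N^{0.9}.
\end{cases}
\]
For $t\ge2\ln N$ the volume of the mold is within a factor $1+2\ln N/t$ of optimal, up to an additive $1$ (Corollary~\ref{cor:approx}). So the middle range contains ages at which the maze is almost solved.

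The theorem also covers food that keeps moving. Suppose that it visits $u_0,u_1,\dots,u_k$, at any speed. Add the moves one at a time and use the triangle inequality. At time $t$ the mold is then within $K(N,t)\sum_jd(u_{j-1},u_j)$ of the mold whose food stayed at $u_0$.

The same estimate controls changes of the maze itself. Write $C=\mathrm{Diag}(c)$, so that $Cx$ lists the volumes of the tubes.

\begin{theorem}[{\bf Sensitivity to Lengths}]\label{thm:lengths}
Let $c,c'\in[1,\infty)^n$ be two length vectors on the same graph, each of total length at most $N$, where $N\ge3$. Let $x,x'$ be the corresponding molds for a common schedule. For $t\ge2\ln N$,
\[
\norm{Cx(t)-C'x'(t)}_1=O\big(t\sqrt{\ln N}+\ln^2N\big)\cdot\norm{c-c'}_1 .
\]
For large $N$ and $2\ln N\le t\le N^{0.9}$ this is tight up to a constant factor.
\end{theorem}

Stopping the mold at the right age gives a stable rule for selecting short paths, with no restriction on the weights.

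\begin{theorem}[{\bf Lipschitz Fractional Shortest Paths}]\label{thm:lip}
Fix a connected undirected graph with $n$ edges, two vertices $r\ne v$, and $\eps\in(0,1/2]$. There is a map from positive edge weights $\omega$ to unit $r$--$v$ flows $f(\omega)$ such that $\sum_i\omega_i|f_i(\omega)|\le(1+\eps)\,\dist_\omega(r,v)$ and, for all $\omega,\omega'$,
\[
\sum_i|\omega_if_i(\omega)-\omega_i'f_i(\omega')|
=O\Big(\frac1\eps\ln^{3/2}\frac n\eps+\ln^2\frac n\eps\Big)\cdot\norm{\omega-\omega'}_1 .
\]
\end{theorem}

\parag{Related Work.}
The convergence theory of \eqref{eq:dyn} concerns a fixed demand. See \cite{IJNT11,JZ12,SV16}, as well as \cite{Bon20} for the continuous convergence time and \cite{BBKKM19} for the discretization. We know of no earlier study of $K$. The bound on electrical flows in \cite[Lemma 5.2]{SV16} gives $K=O(N)$. Our starting point, the representation in Proposition~\ref{prop:state}, is essentially known for a fixed demand. It combines the logarithmic form of the dynamics from \cite{IJNT11} with the entropy barrier description and the formula for $Ax(t)$ from \cite{SV16}.

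The closest quantitative result is due to Kumabe and Yoshida \cite{KY23}, who introduced the notion of Lipschitz continuity used in Theorem~\ref{thm:lip}. They give a randomized $(1+\eps)$-approximation for shortest paths with Lipschitz constant $O(\eps^{-1}\ln^3n)$, and a lower bound of $\Omega(\eps^{-1})$. Averaging their output gives a flow with the same constant. Theorem~\ref{thm:lip} improves this by a factor of at least $\ln n$ when $\eps\ge1/\mathrm{poly}(n)$. Their algorithm also couples the random walks that it outputs, and our theorem does not do that. They use entropy regularization too, for bipartite matching.

Localization theorems \cite{SRS18,GNS26} bound the length of the electrical flow between the ends of an \emph{average} edge of any graph. We need a bound for \emph{every} pair of vertices. This is false for general networks, and we prove it for the networks that the mold builds. Our method adapts the Carleson measure estimate for bounded harmonic functions \cite{FS72}. The $\ln^2N$ lower bound is modeled on the mechanism behind singular elliptic measures \cite{CFK81}, in which a small bias accumulates over many scales.

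\section{Technical Overview}

The first observation is that the mold has no hysteresis. Its state depends only on its age $t$ and on an exponentially weighted average of the past demands. Explicitly, $x_i=e^{-t}e^{\theta_i}$, where $\theta_i$ is the slope of a potential $y$ along arc $i$. The vector $z=x-e^{-t}\one$ is a flow of value at most $1$ that runs downhill in $y$. Comparing two molds therefore becomes a static problem about a network of diodes.

We slide the demand continuously from $u$ to $u'$. The derivative of $x$ is then the electrical flow from $u$ to $u'$. This flow can be very long, but only while the voltage $y(u)-y(u')$ is changing quickly, and that voltage can change by at most $t\,d(u,u')$ in total. What matters is the response to a unit \emph{voltage}. If $\varphi$ is the harmonic function with $\varphi(u)=1$ and $\varphi(u')=0$, the response is
\[
S=\sum_ix_i\,|a_i^\top\varphi| .
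\]
Up to thin tubes, $S$ is the expected total variation of $\varphi$ along a random path of the flow $z$. We must show that $\varphi$ cannot oscillate much along a typical path.

Two properties of the mold are responsible. First, its network is one-dimensional in the sense of volume. Thick tubes have slope close to $t$ and each level of $y$ is crossed by at most one unit of flow, so the volume within height $t\ell$ of $u$ is $O(\ell)$. This suggests that each of the $O(\ln N)$ dyadic scales contributes $O(1)$ to $S$. Second, $y$ is itself nearly harmonic, with a relative error of about $\ln N/t$. This lets us bound the energy of $\varphi$ at all scales at once, weighted by the distance from $u$. The scales then add up like martingale increments, to $\sqrt{\ln N}$, and the error adds $\ln N/t$ per scale. Hence $S=O(\sqrt{\ln N}+\ln^2N/t)$, and multiplying by $t$ gives two of the three terms. The third comes from the remains of the initial network, whose volume is $Ne^{-t}$.

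For the lower bound we reverse this argument. We take a binary tree whose edge lengths shrink geometrically, and make $\varphi$ follow a bounded martingale along its branches. This gives total variation $\sqrt{\ln N}$. The error term can be realized as well. Replacing a corridor by a large bundle of parallel corridors lowers its slope by a relative amount of about $\ln N/t$. We use this bias to push the martingale away from the ends of its range, so that it keeps oscillating at every scale.

\parag{Organization of the Paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:state} describes the state of the mold. Section~\ref{sec:upper} proves the upper bounds and Theorem~\ref{thm:lip}. Section~\ref{sec:lower} proves the lower bounds. The martingale that they use is constructed in Appendix~\ref{app:mart}.

\section{Preliminaries}\label{sec:prelim}

\parag{Notation.}
The column of $A$ for an arc $i$ from $v$ to $v'$ is $a_i=\one_v-\one_{v'}$. Potentials are defined up to an additive constant, and $L^{-1}$ acts on vectors with sum zero. Equivalently, one may delete a row of $A$. We write $\opt(g)=\min\{c^\top f:Af=g,\ f\ge0\}$. The notations $O$, $\Omega$, $\lesssim$ and $\gtrsim$ hide absolute constants only.

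\parag{Parameters.}
Throughout, $N\ge3$, and
\[
\lambda=\ln N,\qquad\sigma=e^{-t},\qquad w_i=x_i/c_i .
\]

\parag{The Metric Graph.}
Let $\Gamma$ be the space obtained by replacing arc $i$ by an interval of length $c_i$. Integrals over subsets of $\Gamma$ are taken with respect to length. Vectors indexed by arcs are viewed as functions that are constant on each interval. Potentials are extended linearly. We differentiate in the direction from head to tail, so that $\int_{\text{arc }i}\psi'=a_i^\top\psi$ for every Lipschitz function $\psi$ on $\Gamma$.

\section{Physarum as a Diode Network}\label{sec:state}

\subsection{Absence of Hysteresis}
The following proposition holds for every linear program with positive costs.

\begin{proposition}\label{prop:state}
Let $A$ have full row rank, let $c,s>0$, and let $\mathcal C=\{Af:f\ge0\}$. For $t\ge0$ and $g\in\mathcal C$ there is exactly one vector $x=X(t,g)$ such that
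\begin{equation}\label{eq:state}
x_i=s_i\exp(-t+a_i^\top y/c_i)\ \text{ for some }y,\qquad A(x-e^{-t}s)=g .
\end{equation}
It depends smoothly on $t$, $g$ and $c$. If $b(\cdot)$ is piecewise constant with values in $\mathcal C$, then the unique solution of \eqref{eq:dyn} with $x(0)=s$ is
\[
x(t)=X(t,\bar b(t)),\qquad \bar b(t)=\int_0^te^{\tau-t}b(\tau)\,d\tau .
\]
\end{proposition}

\begin{proof}
Write $g=Af$ with $f\ge0$. Condition \eqref{eq:state} says that $y$ is a critical point of
\[
\sum_i\Big(c_is_ie^{-t}\exp(a_i^\top y/c_i)-(f_i+e^{-t}s_i)\,a_i^\top y\Big).
\]
Each summand is a strictly convex, coercive function of $a_i^\top y$. So there is exactly one critical point. The Hessian is the invertible matrix $L$, and smoothness follows from the implicit function theorem.

Now take $g=\bar b(t)$. At $t=0$ we have $y=0$ and $x=s$. Differentiating the two parts of \eqref{eq:state} gives
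\[
\dot x=WA^\top\dot y-x,\qquad A\dot x+e^{-t}As=b-\bar b .
\]
Since $Ax=\bar b+e^{-t}As$, these imply $L\dot y=b$, which gives \eqref{eq:dyn}. The solution is unique because, for each $b$, the vector field is smooth on the positive orthant.
\end{proof}

\subsection{Basic Results}
We return to mazes, with $s=\one$. Call $g$ \emph{admissible} if its entries sum to zero and its positive entries sum to at most $1-\sigma$. Admissible vectors form a convex subset of $\mathcal C$ that contains $\bar b(t)$ for every schedule. They satisfy $\opt(g)\le\sum_ic_i$. A \emph{state} is a vector $x=X(t,g)$ with $g$ admissible. For a state we write
\[
\theta=y',\qquad x=\sigma e^{\theta},\qquad z=x-\sigma\one,\qquad\text{so that }Az=g .
\]
Note that $z_i$ and $\theta_i$ have the same sign. For a real $\alpha$ that is not the potential of a vertex, let $\nu(\alpha)$ be the sum of $|z_i|$ over the arcs whose ends lie on opposite sides of the level $y=\alpha$.

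\begin{lemma}\label{lem:basic}
Every state has the following properties.
\begin{enumerate}
\item $\nu(\alpha)=\sum_{v:\,y(v)>\alpha}g(v)\le1-\sigma$.
\item $x_i\le1$ and $\theta_i\le t$ for all $i$, and $y(v)-y(v')\le t\,\dist(v,v')$ for all $v,v'$. The sum of $|z_i|$ over the arcs at any one vertex is at most $2$.
\item $\int_\Gamma F(y)\,z\theta=\int_\R F\nu$ for measurable $F\ge0$. Moreover $\int_\Gamma z\theta\le t\,\opt(g)$.
\item $z$ is a sum of path flows of total value at most $1$, and $y$ strictly decreases along each of these paths. (Arcs with $z_i<0$ are traversed backwards.)
\end{enumerate}
\end{lemma}

\begin{proof}
Arcs that leave the set $\{y>\alpha\}$ have $z_i>0$, and arcs that enter it have $z_i<0$. Summing $Az=g$ over this set gives (1).

Every arc with $z_i\ne0$ crosses some level. So $z_i\le1-\sigma$, which means $x_i\le1$ and $\theta_i\le t$. Summing along a shortest path bounds $y(v)-y(v')$. An arc at $v$ with $z_i\ne0$ crosses a level just above or just below $y(v)$. This proves (2).

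The identity in (3) is the substitution $\alpha=y$ on each arc. If $f$ attains $\opt(g)$, then
\[
\int_\Gamma z\theta=g^\top y=\sum_if_ic_i\theta_i\le t\,\opt(g).
\]
Finally, $z$ runs downhill, so it is acyclic, and (4) is the usual path decomposition.
\end{proof}

\begin{corollary}\label{cor:approx}
If $\sum_ic_i\le N$ and $t\ge2\lambda$, then $c^\top x(t)\le(1+2\lambda/t)\,\opt(\bar b(t))+1$.
\end{corollary}

\begin{proof}
Arcs with $x_i\ge1/N$ have $\theta_i\ge t-\lambda$. By Lemma~\ref{lem:basic}(3), the sum of $c_iz_i$ over these arcs is at most $\frac t{t-\lambda}\opt(\bar b(t))$. What remains of $c^\top x$ is at most $\sum_ic_i/N$.
\end{proof}

\parag{Two-Way Mazes.}
A \emph{corridor} is a pair of opposite arcs of the same length. In a maze made of corridors, $|\theta_i|\le t$ for all $i$, and the net flow through a corridor is $f=2\sigma\sinh\theta$. Put
\[
\Theta(f)=\arsinh\frac f{2\sigma},\qquad\text{so that}\qquad
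\ln\frac f\sigma\le\Theta(f)\le\ln\Big(1+\frac f\sigma\Big)\quad\text{for }f>0 .
\]
By the uniqueness in Proposition~\ref{prop:state}, a net flow $f$ with demand $g$ belongs to the state $X(t,g)$ if and only if some potential drops by $c_i\Theta(f_i)$ along every corridor $i$. For two states we have $\norm{x-x'}_c\ge\sum_ic_i|f_i-f_i'|$, where the sum is over corridors.

\section{Upper Bounds}\label{sec:upper}

Fix a state and two vertices $u\ne u'$. Let $\varphi$ be the potential with $\varphi(u)=1$ and $\varphi(u')=0$ that is harmonic at all other vertices for the conductances $w$. By the maximum principle, $0\le\varphi\le1$. Define
\[
\ene=\int_\Gamma x\,\varphi'^2,\qquad S=\int_\Gamma x\,|\varphi'|=\norm{WA^\top\varphi}_c .
\]
Then $L\varphi=\ene\,(\one_u-\one_{u'})$. The next two lemmas are the core of the argument.

\begin{lemma}[Old mold]\label{lem:old}
Suppose that $c\ge\one$, $n\le N$, $\opt(g)\le N$ and $t\ge2\lambda$. Then
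\[
S\lesssim\sqrt\lambda+\lambda^2/t .
\]
\end{lemma}

\begin{lemma}[Young mold]\label{lem:young}
Suppose that $c\ge\one$, $\sum_ic_i\le N$ and $1\le t\le2\lambda$. Let $B=3+\sigma N$. Then
\[
S\lesssim\sqrt{\sigma N\ene}+\sqrt t\,\big(\sqrt\lambda+\ln^2B\big).
\]
\end{lemma}

We first show how they imply the upper bound on $K$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By Proposition~\ref{prop:state}, the two molds at time $t$ are the endpoints of the curve of states
\[
\tau\mapsto X\big(t,\ \bar b(t)+\tau(\one_u-\one_{u'})\big),\qquad0\le\tau\le1-e^{t_0-t},
\]
where $\bar b$ belongs to the first mold. Differentiating \eqref{eq:state} in $\tau$ gives $\partial_\tau x=WA^\top\partial_\tau y$ and $L\,\partial_\tau y=\one_u-\one_{u'}$. Hence $\partial_\tau y=\varphi/\ene$, and
\[
\norm{\partial_\tau x}_c=\frac S\ene,\qquad\partial_\tau\big(y(u)-y(u')\big)=\frac1\ene .
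\]
Write $d=d(u,u')\ge1$. By Lemma~\ref{lem:basic}(2), $y(u)-y(u')$ stays in an interval of length $td$. Therefore
\[
\norm{x(t)-x'(t)}_c\le\int\frac S\ene\,d\tau,\qquad\int\frac{d\tau}\ene\le td .
\]
For $t\ge2\lambda$, Lemma~\ref{lem:old} now gives the bound $O(t\sqrt\lambda+\lambda^2)\,d$.

For $t\le2\lambda$ we use Lemma~\ref{lem:young}. By Cauchy--Schwarz, $\int\ene^{-1/2}d\tau\le\sqrt{td}\le\sqrt t\,d$, so
\[
K(N,t)\lesssim\sqrt{\sigma Nt}+t^{3/2}\sqrt\lambda+t^{3/2}\ln^2B .
\]
The second term is $O(\lambda^2)$. If $\ln^2B\le\sqrt t$, the third is at most $t^2=O(\lambda^2)$. Otherwise it is at most $\sqrt t\,\ln^6B\lesssim\sqrt{tB}\lesssim\sqrt\lambda+\sqrt{\sigma Nt}$.
\end{proof}

\begin{remark}
Up to parametrization, the curve in this proof is a trajectory of the feasibility force $WA^\top L^{-1}(b-Ax)$ of \cite[Section 4.2]{SV16}, with $b=Ax'(t)$. We have bounded its whole length, that is, the total volume that this force builds and removes.
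\end{remark}

\subsection{A Weighted Energy Identity}
For every Lipschitz function $\psi$ on $\Gamma$,
\[
\int_\Gamma x\varphi'\psi'=\sum_iw_i(a_i^\top\varphi)(a_i^\top\psi)=\ene\,\big(\psi(u)-\psi(u')\big).
\]
Take $\psi=H(y)\varphi$, where $H:\R\to\R_{>0}$ is Lipschitz. We obtain
\begin{equation}\label{eq:identity}
Q:=\int_\Gamma x\,H(y)\,\varphi'^2=\ene\,H(y(u))-\int_\Gamma x\theta\,H'(y)\,\varphi\varphi' .
\end{equation}
(Arcs with $\theta=0$ contribute nothing to the last integral.) For any set $T$ of arcs, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\Big(\int_Tx|\varphi'|\Big)^2\le Q\int_T\frac x{H(y)} .
\end{equation}
Finally, $\ene$ is at most the total conductance of the arcs at $u$. When $c\ge\one$, Lemma~\ref{lem:basic}(2) therefore gives
\begin{equation}\label{eq:energy}
\ene\le2+\sigma n .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:old}]
Take $H(\alpha)=1+|\alpha-y(u)|/t$. Since $\theta=t+\ln x$, we have
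\[
\frac{x\theta}t=z+\sigma+\frac{x\ln x}t .
\]
We substitute this into the last integral in \eqref{eq:identity} and estimate the parts separately.

The part containing $z$ is $\int_\Gamma z\,\sgn(y-y(u))\,(\varphi^2/2)'$. Decompose $z$ into paths as in Lemma~\ref{lem:basic}(4). Along each path the sign changes at most once. So the integral along it consists of at most two increments of $\varphi^2/2$, each of absolute value at most $1/2$. Hence this part is at most $1$ in absolute value.

For the remaining part, note that $|x\ln x|\le\lambda(x+1/N)$ for $0<x\le1$. Also $\int_\Gamma|\varphi'|\le n\le N$ and $\sigma\le N^{-2}$. So this part is at most $\sigma N+(\lambda/t)(S+1)\le1+\lambda S/t$ in absolute value. Together with \eqref{eq:energy}, we get
\begin{equation}\label{eq:Qold}
Q\le5+\lambda S/t .
\end{equation}

Let $T=\{i:x_i\ge1/N\}$. The arcs outside $T$ contribute at most $1$ to $S$. On $T$ we have $\theta\ge t/2$ and $x\le2z$. By Lemma~\ref{lem:basic}, $\nu\le1$ and $\int\nu\le tN$. Splitting the range of integration at $|\alpha-y(u)|=tN$ gives
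\[
\int_T\frac x{H(y)}\le\frac4t\int_\R\frac\nu H\le\frac4t\big(2t\ln(1+N)+t\big)\lesssim\lambda .
\]
Now \eqref{eq:cs} and \eqref{eq:Qold} give $S\lesssim\sqrt\lambda+\lambda\sqrt{S/t}$, and the lemma follows.
\end{proof}

In a young mold, the tubes near $u$ may have small slopes. Far from $u$, such tubes have too little volume to matter. We adjust the weight accordingly.

\begin{proof}[Proof of Lemma~\ref{lem:young}]
Let $\eta=|y-y(u)|$. By Lemma~\ref{lem:basic}(2), $\eta\le tN\le N^2$ on $\Gamma$. For $\alpha\ge0$ put
\[
\gamma(\alpha)=\frac1{\sqrt{\ln(e+\alpha)}},\qquad
\Phi(\alpha)=\frac1B+\int_0^\alpha\gamma\ \ge\ \frac1B+\alpha\gamma(\alpha).
\]
We use the weight $H(y)=\Phi(\eta)$. Write $U=\sqrt{\sigma N\ene}$ and $\Lambda=\sqrt\lambda+\ln^2B$, and let $T=\{i:\theta_i\ge1\}$.

For $\theta\le1$ we have $e^\theta(1+|\theta|)^2\le4e$. So Cauchy--Schwarz gives
\begin{equation}\label{eq:thin}
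\int_{\Gamma\setminus T}x\,(1+|\theta|)\,|\varphi'|\le\sqrt{4e\sigma N}\,\sqrt\ene\lesssim U .
\end{equation}
On $T$ we have $x\le2z$. By Lemma~\ref{lem:basic}(1) and (3), for every measurable $F\ge0$,
\begin{equation}\label{eq:coarea}
\int_Tx\theta\,F(\eta)\le4\int_0^{N^2}F .
\end{equation}

We claim that
\[
I_1:=\int_T\frac{x\theta\,\gamma(\eta)^2}{\Phi(\eta)}\lesssim\Lambda,\qquad
I_2:=\int_T\frac x{\Phi(\eta)}\lesssim\Lambda .
\]
The bound on $I_1$ follows from \eqref{eq:coarea}, because $\gamma\le1$ and
\[
\int_0^1\frac1\Phi\le\int_0^1\frac{d\alpha}{1/B+\alpha/2}\lesssim\ln B,\qquad
\int_1^{N^2}\frac{\gamma^2}\Phi\le\int_1^{N^2}\frac{d\alpha}{\alpha\sqrt{\ln\alpha}}\lesssim\sqrt\lambda .
\]
For $I_2$ we cover $T$ by three regions.
\begin{itemize}
\item Where $\eta\le B^2$, we use $\theta\ge1$ and \eqref{eq:coarea}. The contribution is at most $4\int_0^{B^2}1/\Phi\lesssim\ln^{3/2}B$.
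\item Where $\theta\ge\frac14\ln(e+\eta)$, we have $4\theta\gamma(\eta)^2\ge1$. The contribution is at most $4I_1$.
\item Elsewhere, $\eta>B^2$ and $x\le\sigma(e+\eta)^{1/4}$. Thus $x/\Phi(\eta)\lesssim\sigma\eta^{-1/2}\le\sigma/B$, and the contribution is $O(\sigma N/B)=O(1)$.
\end{itemize}
This proves the claim.

By \eqref{eq:energy}, $\ene H(y(u))=\ene/B\le1$. We estimate the last integral in \eqref{eq:identity} by \eqref{eq:thin} outside $T$. On $T$ we use Cauchy--Schwarz and $\theta\le t$. This gives
\[
Q\le1+O(U)+\sqrt{Q\,tI_1},\qquad\text{so}\qquad Q\lesssim U+t\Lambda .
\]
Finally, \eqref{eq:cs} and \eqref{eq:thin} give
\[
S\lesssim U+\sqrt{QI_2}\lesssim U+\sqrt{U\Lambda}+\sqrt t\,\Lambda\lesssim U+\sqrt t\,\Lambda .\qedhere
\]
\end{proof}

\subsection{Changing the Lengths}

\begin{lemma}\label{lem:dc}
Assume the hypotheses of Lemma~\ref{lem:old}, and fix an arc $j$. Suppose that $\theta_j\ge-t$ or that $\sum_ic_i\le N$. Then $\norm{\partial x/\partial c_j}_c\lesssim t\sqrt\lambda+\lambda^2$.
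\end{lemma}

\begin{proof}
Let $u$ and $u'$ be the tail and the head of $j$, and write $\partial$ for $\partial/\partial c_j$. Differentiating $c_i\ln(x_i/\sigma)=a_i^\top y$ gives $\partial x=WA^\top\partial y-w_j\theta_j\one_j$. Since $A\,\partial x=0$, we get $\partial y=w_j\theta_j\varphi/\ene$. Hence
\[
\norm{\partial x}_c\le|\theta_j|\Big(\frac{w_jS}\ene+x_j\Big).
\]
Suppose first that $\theta_j\ge-t$, so that $|\theta_j|\le t$. Arc $j$ alone contributes $w_j$ to $\ene$, so $w_j\le\ene$. The right side is thus at most $t(S+1)$, and Lemma~\ref{lem:old} applies.

Now suppose that $\theta_j<-t$. Then $|\theta_j|w_j\le|\theta_j|x_j\le\sigma$. A unit electrical flow puts at most one unit on each arc, so $S/\ene\le\sum_ic_i\le N$. The right side is at most $\sigma(N+1)\le1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lengths}]
The vector $\bar b(t)$ does not depend on the lengths, and Lemma~\ref{lem:dc} applies on the whole segment from $c$ to $c'$. Since $\norm{\partial(Cx)/\partial c_j}_1\le\norm{\partial x/\partial c_j}_c+1$, integration along the segment gives the bound.
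\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
It suffices to obtain the ratio $1+O(\eps)$. Let $\Delta=\dist_\omega(r,v)$, and replace edge $i$ by a corridor of length $c_i=\omega_i+\eps\Delta/n$. Then $D:=\dist_c(r,v)\le(1+\eps)\Delta$. Set $N=4n/\eps$ and $t=2\lambda/\eps$. Let $f$ be the net flow of the state with $g=(1-\sigma)(\one_r-\one_v)$, and output $f(\omega)=f/(1-\sigma)$.

\emph{Cost.} By Lemma~\ref{lem:basic}(3), $\sum_ic_i|f_i||\theta_i|\le t(1-\sigma)D$. So the corridors with $|\theta_i|\ge t-\lambda$ contribute at most $\frac t{t-\lambda}D\le(1+\eps)D$ to the cost of the output.

On any other corridor, $|f_i|\le|\theta_i|/(N(t-\lambda))$, because $\sinh(\alpha)/\alpha$ increases for $\alpha>0$. By Lemma~\ref{lem:basic}(1), no arc crosses a level outside $[y(v),y(r)]$. Hence $c_i|\theta_i|\le y(r)-y(v)\le tD$. These corridors therefore contribute $O(nD/N)=O(\eps D)$. Since $\omega\le c$, the cost bound follows.

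\emph{Continuity.} Multiplying all lengths by a constant changes neither $x$ nor $\norm{\partial x/\partial c_j}_c$. After division by $\eps\Delta/n$, the lengths are at least $1$ and $\opt(g)\le2n/\eps\le N$. There are $2n\le N$ arcs, and $|\theta_j|\le t$ for each of them. So Lemma~\ref{lem:dc} applies at every $\omega$.

Move $\omega$ along a segment. The function $\Delta$ is $1$-Lipschitz in $\ell_1$, so the vector of arc lengths moves at most three times as fast as $\omega$ in $\ell_1$. Since $\omega_i\le c_i$ and $|f_i(\omega)|\le1$, the vector $(\omega_if_i(\omega))_i$ moves at most $O(t\sqrt\lambda+\lambda^2)$ times as fast as $\omega$. This is the claimed bound.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

All mazes in this section consist of corridors, $N$ is large, and $t_0=0$. The two molds at time $t$ are thus the states with demands $(1-\sigma)(\one_r-\one_u)$ and $(1-\sigma)(\one_r-\one_{u'})$.

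\begin{lemma}\label{lem:lowyoung}
If $t\ge1$ and $\sigma Nt\ge16$, then $K(N,t)\gtrsim\sqrt{\sigma Nt}$.
\end{lemma}

\begin{lemma}\label{lem:lowold}
If $\lambda/2\le t\le N^{0.9}$, then $K(N,t)\gtrsim t\sqrt\lambda+\lambda^2$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $t<\lambda/2$, then $\sqrt{\sigma Nt}\ge N^{1/4}$ dominates the other two terms, and Lemma~\ref{lem:lowyoung} suffices. If $t\ge\lambda/2$, then Lemma~\ref{lem:lowold} gives the last two terms. The first term is then either less than $4$ or given by Lemma~\ref{lem:lowyoung}.
\end{proof}

\subsection{A Bundle of Detours}

\begin{proof}[Proof of Lemma~\ref{lem:lowyoung}]
Let $\ell=\lfloor\sqrt{\sigma Nt}/4\rfloor\ge1$ and $k=\lceil\ell/(\sigma t)\rceil\le2\ell/(\sigma t)$. Join $r$ to $u$ and $u$ to $u'$ by corridors of length $1$. Add $k$ \emph{detours}, which are corridors of length $\ell$ between $u$ and $u'$. The total length of the arcs is $2(2+k\ell)\le4+N/4\le N$, and $d(u,u')=2$.

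With the food at $u$, the detours carry no flow. With the food at $u'$, a total of $1-\sigma>0.6$ flows from $u$ to $u'$. Suppose that the detours carry less than $0.3$ of it. Then the short corridor carries at least $0.3$, so $Y=y(u)-y(u')\ge\arsinh(0.15e^t)\gtrsim t$. The detours then carry
\[
2k\sigma\sinh(Y/\ell)\ge2k\sigma Y/\ell\gtrsim1 .
\]
In either case they carry $\Omega(1)$, and the two molds differ by $\Omega(\ell)$.
\end{proof}

\subsection{A Martingale in a Maze}
We use the following lemma, which is proved in Appendix~\ref{app:mart}.

\begin{lemma}\label{lem:mart}
Let $\beta>0$ and $\beta_1,\dots,\beta_h\in[\beta,1]$, and let $\xi_1,\dots,\xi_h$ be independent uniform signs. There are real numbers $\mu_k$ and signs $\chi_k$, depending only on $\xi_1,\dots,\xi_k$, with the following properties. Here $\mu_0=0$ and $\psi_k=\sum_{j=1}^k(1+\beta_j\chi_j)\mu_j$.
\begin{enumerate}
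\item $\E[\mu_k\mid\xi_1,\dots,\xi_{k-1}]=\mu_{k-1}/4$.
\item $|\mu_k|\le1$ and $|\psi_k|\le2$ always.
\item $\E\sum_{k=1}^h|\mu_k|\ge(\sqrt h+\beta h)/512$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lowold}]
Set
\[
h=\Big\lfloor\frac{\log_2N}{200}\Big\rfloor,\qquad d_0=8^h,\qquad\ell=t\,64^h,\qquad
\ell_k=4^{h-k}\ell,\qquad F_k=(1-\sigma)2^{-k}.
\]
Then $h\asymp\lambda$ and $\sigma\le2^{-100h}$. The flow in each corridor below will lie in $[4^{-h}/32,\,1-\sigma]$. In this range,
\begin{equation}\label{eq:Theta}
t/2\le\Theta(f)\le t,\qquad0\le\Theta(f)-t-\ln f\le2^{-90h}.
\end{equation}
Apply Lemma~\ref{lem:mart} with
\[
\beta_k=\frac{\Theta(F_k)-\Theta(2^{-h}F_k)}{\Theta(F_k)+\Theta(2^{-h}F_k)},\qquad\beta=\frac h{4t}.
\]
By \eqref{eq:Theta}, $\beta\le\beta_k\le1/3$.

\emph{Step 1: the tree.}
Take the complete binary tree of depth $h$ with root $r$, and identify its vertices of depth $k$ with the sequences $(\xi_1,\dots,\xi_k)$. Join such a vertex to its parent as follows.
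\begin{itemize}
\item If $\chi_k=-1$, use one corridor, with flow $f_i=F_k$.
\item If $\chi_k=+1$, use $2^h$ parallel corridors, each with flow $f_i=2^{-h}F_k$.
\end{itemize}
All flows point away from the root. Give these corridors the length $c_i=\ell_k(1+\beta_k\chi_k)$. By the choice of $\beta_k$, the product $c_i\Theta(f_i)$ is the same in both cases. So there is a potential $y$, depending only on the depth, that drops by $c_i\Theta(f_i)$ along every corridor.

Give the vertex $(\xi_1,\dots,\xi_k)$ the value $\psi=\psi_k$. For each corridor, let $J_i$ be the increase of $\psi$ in the direction of the flow, divided by $c_i$. At depth $k$ this is $J_i=\mu_k/\ell_k$. By Lemma~\ref{lem:mart}(1), the flow $(f_iJ_i)_i$ is conserved at every internal vertex, including $r$.

\emph{Step 2: the leaves.}
Add two vertices $u,u'$, with $\psi(u)=10$ and $\psi(u')=-10$. Join each leaf to $u$ by a corridor with flow $pF_h$, and to $u'$ by a corridor with flow $(1-p)F_h$. The number $p\in[1/8,7/8]$ depends on the leaf and is chosen below. Give each new corridor the length $c_i=t\ell/\Theta(f_i)\in[\ell,2\ell]$. Then $y$ extends to the new vertices, with $y(u)=y(u')$.

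Define $J_i$ as before, and denote its values on the two new corridors at a leaf by $J_u$ and $J_{u'}$. Since $|\psi_h|\le2$, we have $\ell J_u\in[4,12]$ and $\ell J_{u'}\in[-12,-4]$. The continuous function $p\mapsto\ell\,(pJ_u+(1-p)J_{u'})$ is therefore at most $-2$ at $p=1/8$ and at least $2$ at $p=7/8$. Choose $p$ so that it equals $\mu_h$. Then $(f_iJ_i)_i$ is conserved at the leaves as well.

On all corridors so far, $|J_i|\le12/\ell$ and $c_i|J_i|\le12$. The flow $f$ delivers amounts $\pi,\pi'\ge1/16$ to $u$ and $u'$, with $\pi+\pi'=1-\sigma$. The flow $(f_iJ_i)_i$ delivers amounts $\zeta$ and $-\zeta$, where $|\zeta|\le12/\ell$.

Complete the maze with a corridor of length $d_0$ between $u$ and $u'$, which we call the \emph{bridge}. There are $O(4^h)$ corridors in all, each of length at most $2t\,256^h$.

\emph{Step 3: two exact states in nearby mazes.}
Put
\[
\kappa^+=-\frac{d_0\Theta(\pi)}{20},\qquad\kappa^-=\frac{d_0\Theta(\pi')}{20},\qquad
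y^\pm=y-\kappa^\pm\psi,\qquad f_i^\pm=f_i(1+\kappa^\pm J_i),
\]
where the last formula is for corridors other than the bridge. On the bridge, let $f^+$ send $\pi+\kappa^+\zeta$ from $u$ to $u'$, and let $f^-$ send $\pi'-\kappa^-\zeta$ from $u'$ to $u$. Then $f^+$ is a flow of value $1-\sigma$ from $r$ to $u'$, and $f^-$ is such a flow from $r$ to $u$.

Let $c_i^\pm$ be the drop of $y^\pm$ along corridor $i$, divided by $\Theta(f_i^\pm)$. We claim that
\begin{equation}\label{eq:close}
|c_i^\pm-c_i|=O(1)\qquad\text{for every corridor }i .
\end{equation}
Consider a corridor other than the bridge, and write $\alpha=\kappa^\pm J_i$. Since $|\kappa^\pm|\le td_0/20$, we have $|\alpha|\le8^{-h}$ and $c_i|\alpha|\le td_0$. The drop of $y^\pm$ is $c_i(\Theta(f_i)+\alpha)$. By \eqref{eq:Theta},
\[
\Theta(f_i^\pm)=\Theta(f_i)+\alpha+O(\alpha^2+2^{-90h}).
\]
Hence $|c_i^\pm-c_i|\lesssim c_i(\alpha^2+2^{-90h})/t\lesssim d_08^{-h}+2^{-82h}=O(1)$.

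On the bridge, the drop of $y^+$ is $d_0\Theta(\pi)$ and the flow is $\pi(1+O(8^{-h}))$. So its length changes by $O(d_08^{-h})=O(1)$. The same holds for $y^-$, with $\pi'$ in place of $\pi$. This proves \eqref{eq:close}. In particular, all lengths $c_i^\pm$ are at least $1$.

By construction, $f^\pm$ is exactly the net flow of a state $x^\pm$ in the maze with lengths $c^\pm$. Counting only the corridors of the tree and using Lemma~\ref{lem:mart}(3), we get
\begin{equation}\label{eq:signal}
\norm{x^+-x^-}_c\ge|\kappa^+-\kappa^-|\sum_ic_if_i|J_i|
\gtrsim td_0\,\E\sum_{k=1}^h|\mu_k|\gtrsim d_0\big(t\sqrt h+h^2\big).
\end{equation}

\emph{Step 4: a single maze.}
Let $\hat c_i=\lceil c_i\rceil$. The three mazes with lengths $\hat c$, $c^+$ and $c^-$ have total length at most some $N_1=O(2^{10h}t)=O(N^{0.05}t)$. For large $N$ we have $N_1\le N$, and also $2\ln N_1\le t$, because $t\ge\lambda/2$.

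Let $\hat x^+$ and $\hat x^-$ be the molds of age $t$ in the maze $\hat c$, with the food at $u'$ and at $u$ respectively. We apply the upper bound of Theorem~\ref{thm:lengths}, with $N_1$ in place of $N$. By \eqref{eq:close} and $x^\pm\le\one$,
\[
\norm{\hat C\hat x^\pm-Cx^\pm}_1
\le\norm{\hat C\hat x^\pm-C^\pm x^\pm}_1+\norm{c^\pm-c}_1
\lesssim4^h\big(t\sqrt\lambda+\lambda^2\big).
\]
Since $d_0=8^h$, this is negligible compared with \eqref{eq:signal}. Therefore $\norm{\hat x^+-\hat x^-}_{\hat c}\gtrsim d_0(t\sqrt\lambda+\lambda^2)$, while $d(u,u')\le2d_0$.
\end{proof}

\begin{proof}[Proof of tightness in Theorem~\ref{thm:lengths}]
Keep the food at $u'$, and repeat Step 3 with $2\kappa^+$ in place of $\kappa^+$. This gives an exact state $x^{++}$ for lengths $c^{++}$. The bridge now has length $2d_0+O(1)$, and \eqref{eq:close} holds for all other corridors. So $\norm{c^{++}-c^+}_1=O(d_0)$. The computation \eqref{eq:signal}, with $|\kappa^+|$ in place of $|\kappa^+-\kappa^-|$, gives $\norm{x^{++}-x^+}_c\gtrsim d_0(t\sqrt\lambda+\lambda^2)$. This differs from $\norm{C^{++}x^{++}-C^+x^+}_1$ by $O(d_0)$.
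\end{proof}

\appendix

\section{A Bounded Process with Large Variation}\label{app:mart}

We construct a random walk in $(-1,1)$ whose steps shrink near the endpoints, and use the signs $\chi_k$ to push it towards $0$.

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
Let $\delta=\max(\beta,h^{-1/2})/64\le1/64$. Write $M_k=\psi_k+\mu_k/3$ and $\rho_k=1-M_k^2$, so that $M_0=0$. Define
\[
\mu_k=\frac{\mu_{k-1}}4+\xi_k\,\delta\rho_{k-1},
\]
and choose $\chi_k$ so that $\chi_k\mu_kM_{k-1}\le0$. Property (1) is immediate, and
\begin{equation}\label{eq:increment}
M_k-M_{k-1}=\frac43\,\xi_k\,\delta\rho_{k-1}+\beta_k\chi_k\mu_k .
\end{equation}

We show by induction that $\rho_k>0$ and $|\mu_k|\le2\delta\rho_k$. Both hold for $k=0$. Assume them for $k-1$, and write $\rho=\rho_{k-1}$. Then
\begin{equation}\label{eq:mu}
\frac{\delta\rho}2\le|\mu_k|\le\frac{3\delta\rho}2,\qquad|M_k-M_{k-1}|\le3\delta\rho .
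\end{equation}
Every $m$ between $M_{k-1}$ and $M_k$ therefore satisfies $1-m^2\ge\rho-7\delta\rho\ge3\rho/4$. In particular $\rho_k\ge3\rho/4$, and so $|\mu_k|\le2\delta\rho_k$. This completes the induction. Property (2) follows, since $|M_k|<1$.

For (3), consider $\mathcal V(m)=-\ln(1-m^2)$. We have $\mathcal V'(M_{k-1})=2M_{k-1}/\rho$. Between $M_{k-1}$ and $M_k$ we have $\mathcal V''\le4/(3\rho/4)^2$. By Taylor's theorem, \eqref{eq:increment} and \eqref{eq:mu},
\[
\E\big[\mathcal V(M_k)-\mathcal V(M_{k-1})\mid\xi_1,\dots,\xi_{k-1}\big]
\le32\delta^2-\beta\delta\,|M_{k-1}| .
\]
Summing, for every $k\le h$,
\[
\E\,\mathcal V(M_k)+\beta\delta\sum_{j<k}\E|M_j|\le32\delta^2h .
\]
Both terms on the left are nonnegative. If $\delta=h^{-1/2}/64$, then $\E M_k^2\le\E\,\mathcal V(M_k)\le1/2$ for all $k$. If $\delta=\beta/64$, then $\sum_{j<h}\E|M_j|\le h/2$. In both cases $\sum_{j<h}\E\rho_j\ge h/2$. By \eqref{eq:mu},
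\[
\E\sum_{k=1}^h|\mu_k|\ge\frac{\delta h}4\ge\frac{\sqrt h+\beta h}{512}.\qedhere
\]
\end{proof}

\end{document}
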